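# NONSTATIONARY RELAXED MULTISPLITTING METHODS OF NEARLY LINEAR COMPLEXITY FOR SYMMETRIC FIVE-POINT ELLIPTIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*We study how much a relaxation method can gain from being nonstationary. Consider linear complementarity problems whose matrix is the five-point Laplacian of order $n$, or a symmetric five-point matrix spectrally equivalent to it. We construct a nonstationary multisplitting method, with inner problems of order at most two, which reaches relative accuracy $\varepsilon$ from every nonnegative initial vector in $O(n\log^7 n\,\log(1/\varepsilon))$ arithmetic operations. For the Laplacian we also show that point SOR, with two parameter values and a suitable order of steps, halves the energy norm of every error in $O(n\log^{13}n)$ steps. Projected SOR attains this rate asymptotically when the solution is nondegenerate. With a single parameter in $(0,2)$, every order needs at least $n^{3/2}/18$ steps to halve every error.*

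## 1. INTRODUCTION

Discretized obstacle problems lead to the linear complementarity problem (LCP)

$$x\ge 0,\qquad Ax-f\ge 0,\qquad x^T(Ax-f)=0, \tag{1.1}$$

with data $A\in R^{n\times n}$ and $f\in R^n$. For sparse $A$, a classical approach is to replace (1.1) by a sequence of simpler LCPs obtained from splittings of $A$ ([6,8]).

O'Leary and White [15] combined several splittings through weighting matrices, and Bai [2] analysed this approach for the LCP. Mas et al. [14] studied relaxed versions for linear systems in which the number of inner steps varies. Liu and Li [13] considered the following method for (1.1).

**Algorithm 1.** (Nonstationary relaxed multisplitting) Let $A=M_i-N_i$, $i=1,\dots,m$, and let the diagonal matrices $E_i\ge0$ have sum $I$. For $k=0,1,\dots$:

1) Processor $i$ sets $y^i=x^k$. It then replaces $y^i$, $s(k,i)$ times, by the solution of the LCP with data $M_i$ and $f+N_iy^i$.

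2) $x^{k+1}=\omega\sum_{i}E_iy^i+(1-\omega)x^k$.

[13] gave convergence theorems for $H_+$-matrices and reported savings in time for the five-point Laplacian. However, the iteration counts in its Table 1 grow in proportion to $n$, just as those of the standard method do. This raises the question of how far nonstationarity can improve the order of the work.

For this matrix, Young's optimal SOR method needs asymptotically $O(n^{3/2})$ operations per digit ([21]), and reordering the sweep does not improve its rate ([19]). Chebyshev acceleration of SSOR gives $O(n^{5/4})$ for the linear system ([21]), but its extension in [12] permits constraints in one block only. Momentum methods give the order $n^{3/2}$ for the LCP; see [4] for obstacle problems and [16] for a recent acceleration of projected SOR. These are the best published orders that we know for point relaxation and its accelerations. Nearly linear complexity is known for methods which compute on coarse grids ([1,11,17]) or on a hierarchy of graphs ([5]).

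We show that nonstationary relaxation on the given grid also has nearly linear complexity, if the splitting may change at every inner step. There are three results.

(i) For symmetric five-point matrices spectrally equivalent to the Laplacian, a multisplitting method with $O(\log n)$ processors solves (1.1) in $O(n\log^7n\,\log(1/\varepsilon))$ operations, for every $f$ and every $x^0\ge0$. Each inner step is an LCP on one or two points, which need not be neighbours (Theorem 2.1).

(ii) For the Laplacian, one list of $O(n\log^{13}n)$ point SOR steps, with two parameter values, halves the energy norm of every error. The same list works for every principal submatrix. It therefore gives this asymptotic rate for every nondegenerate LCP (Theorem 3.1 and Corollary 3.1).

(iii) With one parameter value in $(0,2)$, such a list must have at least $n^{3/2}/18$ steps, whatever their order (Theorem 4.1).

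In (i) and (ii) no step increases the energy, and there are no coarse unknowns or momentum vectors. Coarse functions are used only to design the steps, which then imitate a multilevel method.

Several tools are borrowed. The view of multilevel methods as relaxation along coarse functions is from [10,20], and the positive decomposition in Lemma 2.2 is Tai's [17]. Section 3 uses the Solovay–Kitaev theorem [9] and the conjugation device of quantum algorithms [3]. Storing surplus energy at a moving point is reminiscent of Creutz's demon [7].

Section 2 treats the synchronous method and Section 3 the pointwise method. Section 4 compares them with standard methods on the test matrix of [13].

## 2. SYNCHRONOUS RELAXED NONSTATIONARY MULTISPLITTING METHOD

We first fix the notation. Let $G=\{1,\dots,N\}^2$ with $N\ge2$, and put $n=N^2$ and $L=\lceil\log_2(N+1)\rceil$. Vectors are functions on $G$, extended by zero to $Z^2$. The unit vector at $i$ is $\delta_i$, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors are componentwise. The letters $c,C$ and the symbol $O$ involve only positive absolute constants. Arithmetic is exact.

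The five-point Laplacian $A_0$ is defined by

$$\|v\|_0^2=v^TA_0v=\sum_{\{i,j\}}(v_i-v_j)^2,$$

where the sum is over the edges of $Z^2$. In this section $A$ is symmetric, $a_{ij}=0$ unless $i,j$ are equal or adjacent, and

$$\kappa^{-1}\|v\|_0^2\le\|v\|_A^2:=v^TAv\le\|v\|_0^2 . \tag{2.1}$$

This includes the $M$-matrices of diffusion problems with arbitrary edge coefficients in $[\kappa^{-1},1]$. Put

$$F(v)=\tfrac12\|v\|_A^2,\qquad Q(x)=F(x)-f^Tx,\qquad q(x)=Q(x)-Q(x^*),$$

where $x^*$ solves (1.1). Since $x^*$ minimizes the convex function $Q$ over $x\ge0$,

$$\tfrac12\|x-x^*\|_A^2\le q(x)\le (x-x^*)^T(Ax-f)\qquad(x\ge0). \tag{2.2}$$

**Definition 2.1.** For $\ell\ge0$ and $z\in2^\ell Z^2$, the *hat* of level $\ell$ with centre $z$ is

$$\phi_{\ell,z}(i)=(1-2^{-\ell}|i_1-z_1|)_+\,(1-2^{-\ell}|i_2-z_2|)_+ .$$

Its support on the grid is $B_{\ell,z}=\{i:\|i-z\|_\infty<2^\ell\}$, also written $B_\phi$. Let $\Phi$ be the set of hats with $B_\phi\subseteq G$.

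**Remark 2.1.** Only the levels $\ell<L$ occur in $\Phi$, and level $\ell$ has at most $n/4^\ell$ hats. Level $0$ consists of the unit vectors, so $n\le|\Phi|\le4n/3$. We divide $\Phi$ into $m=4L$ classes $\Phi_1,\dots,\Phi_m$, possibly empty, according to $\ell$ and the parities of the coordinates of $2^{-\ell}z$. Level $0$ comes first. Two supports in the same class neither meet nor contain adjacent points.

**Definition 2.2.** A *chain* for $\phi\in\Phi$ is a sequence

$$\phi=u_0\ge u_1\ge\dots\ge u_s=0$$

such that the support $S_t$ of $u_{t-1}-u_t$ consists of one or two points. Its *length* is $s$. Its *variation* is $\sum_t|\beta_t|$, where $\beta_t=F(u_{t-1})-F(u_t)$.

A chain determines splittings and weights as follows. With $S=S_t$, put

$$w_t=(u_{t-1}-u_t)_S,\qquad g_t=\tfrac12\big(A(u_{t-1}+u_t)\big)_S,\qquad \gamma_t=\frac{|\beta_t|+1/s}{|w_t|^2},$$

$$Z_t=\tfrac12A_{SS}+\gamma_tI+\frac{g_tw_t^T-w_tg_t^T}{|w_t|^2},\qquad E_t=\operatorname{diag}\Big(\frac{w_{t,i}}{u_{t-1,i}}\Big)_{i\in S},\qquad M_t=Z_tE_t .$$

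Note that $w_t^Tg_t=\beta_t$, and that the diagonal entries of $E_t$ lie in $(0,1]$.

The *local iteration* $\mathcal R_\phi$ maps $y^0=x$ to $y^s$. For $t=1,\dots,s$ it solves the LCP

$$\eta_t\ge0,\qquad \lambda_t:=M_t(\eta_t-y^{t-1}_S)+(Ay^{t-1}-f)_S\ge0,\qquad \eta_t^T\lambda_t=0, \tag{2.3}$$

and sets

$$y^t_S=E_t\eta_t+(I-E_t)y^{t-1}_S, \tag{2.4}$$

leaving the other components unchanged. The symmetric part of $Z_t$ is positive definite, so $M_t$ is a $P$-matrix. Hence (2.3) has a unique solution ([6]), found by checking at most four cases.

**Algorithm 2.** (Synchronous method)

1) Choose a chain for each $\phi\in\Phi$, a number $\omega\in(0,1]$ and a vector $x^0\ge0$. Let $k=0$.

2) Processor $i$ ($i=1,\dots,m$) starts from $x^k$ and applies $\mathcal R_\phi$ for each $\phi\in\Phi_i$ in turn. Call the result $x^{k,i}$.

3) Set
$$x^{k+1}=\frac{\omega}{m}\sum_{i=1}^m x^{k,i}+(1-\omega)x^k .$$

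4) Increase $k$ by one and go to 2).

**Lemma 2.1.** (Discrete Sobolev inequality, [18, Chapter 4]) On a square of $r\times r$ grid points, $r\ge2$, every function satisfies

$$(\max v-\min v)^2\le C\log r\sum(v_i-v_j)^2,$$

where the sum is over the edges in the square.

**Lemma 2.2.** (Cf. [17]) Every vector $v\ge0$ can be written as $v=\sum_{\phi\in\Phi}\xi_\phi\phi$ with

$$\xi_\phi\ge0,\qquad \sum_\phi\xi_\phi^2\le CL^2\|v\|_0^2 .$$

**Proof:** Let $\mu_{\ell,z}$ be the minimum of $v$ on $B_{\ell,z}$, and put $v_\ell=\sum_z\mu_{\ell,z}\phi_{\ell,z}$. Then $v_0=v$ and $v_L=0$. The bilinear spaces are nested, so

$$v_\ell-v_{\ell+1}=\sum_z\xi_{\ell,z}\phi_{\ell,z},\qquad \xi_{\ell,z}=\mu_{\ell,z}-v_{\ell+1}(z).$$

Here $v_{\ell+1}(z)$ is a convex combination of numbers $\mu_{\ell+1,z'}$ with $\|z-z'\|_\infty\le2^\ell$. For these $z'$ we have $B_{\ell,z}\subseteq B_{\ell+1,z'}$. Hence $0\le\xi_{\ell,z}\le\mu_{\ell,z}$. In particular, $\xi_{\ell,z}=0$ unless $B_{\ell,z}\subseteq G$.

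Moreover, $\xi_{\ell,z}$ is at most the oscillation of $v$ on the square $\|i-z\|_\infty<3\cdot2^\ell$. For fixed $\ell$, each edge belongs to at most 36 such squares. Lemma 2.1 gives $\sum_z\xi_{\ell,z}^2\le CL\|v\|_0^2$, and we sum over $\ell$. ∎

If a hat of width $r$ is filled in row by row, the energy reaches the order $r$ halfway through. The next lemma shows that a nested overlapping order avoids this with only a constant factor more steps. Put $R=70L^{3/2}$.

**Lemma 2.3.** Let $\phi\in\Phi$ have level $\ell$. There are points $p_1,\dots,p_\sigma\in B_\phi$ and numbers $\theta_t\in[0,1]$, with $\sigma\le C4^\ell$, such that consecutive points are equal or adjacent and the sums $\Theta(t)=\sum_{j\le t}\theta_j\delta_{p_j}$ satisfy

$$\Theta(\sigma)=\phi,\qquad \|\Theta(t)\|_0\le R-2\quad(0\le t\le\sigma).$$

**Proof:** Put $\nu=\ell+3$ and

$$r_j=2^{\ell+1}\Big(\frac{1+1/\nu}{2}\Big)^j,\qquad 0\le j\le\nu .$$

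Then $\nu\le2L$, $r_{j+1}\le\frac23r_j$ and $\frac14\le r_\nu<1$.

We build a tree of closed squares of depth $\nu$. The root is $z+[-2^\ell,2^\ell]^2$, where $z$ is the centre of $\phi$. A square of depth $j<\nu$ has side $r_j$, and its children are the four squares of side $r_{j+1}$ in its corners.

For a side $[a,a+r_j]$, let $\chi$ equal $1$ up to $a+r_j-r_{j+1}$, equal $0$ from $a+r_{j+1}$ on, and be linear in between. Its slope has modulus $\nu/r_j$. Taking $\chi$ or $1-\chi$ in each coordinate gives four products $\chi_{U'}$, one for each child $U'$, with sum $1$. Define functions on the plane by

$$\theta_{\rm root}=\phi,\qquad\theta_{U'}=\theta_U\chi_{U'}\quad(U'\text{ a child of }U).$$

Then $0\le\theta_U\le\phi$, and $\theta_U$ vanishes outside $U$. Unless $U$ is a leaf, $\theta_U$ is the sum of the functions of its children.

Let $U$ have depth $j$. In each variable, $\theta_U$ has Lipschitz constant at most

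$$\frac2{r_0}+\sum_{k<j}\frac{\nu}{r_k}\le\frac{3\nu}{r_j}.$$

On a horizontal or vertical line, $\theta_U$ is a product of log-concave functions. It is therefore unimodal, with total variation at most $2$. At most $2(r_j+1)$ grid lines meet $U$, so

$$\|\theta_U\|_0^2\le2(r_j+1)\cdot2\cdot\frac{3\nu}{r_j}\le60\nu .$$

List the $4^\nu$ leaves in depth-first order. Each leaf contains at most one grid point, so its function is zero on the grid or a multiple of a unit vector. An initial segment of the list consists of the leaves of at most $3\nu$ disjoint complete subtrees. Hence each partial sum has norm at most

$$3\nu\sqrt{60\nu}\le66L^{3/2}\le R-2 .$$

There are $3\cdot4^j$ pairs of consecutive leaves whose last common ancestor has depth $j$. Points in two such leaves have $\ell_1$-distance at most $2r_j$. By the triangle inequality, the grid points carrying nonzero leaf functions can be visited in order by a lattice walk in $B_\phi$ of length at most

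$$\sum_{j<\nu}6\cdot4^jr_j\le C4^\ell .$$

We give the additional points of this walk the weight $\theta_t=0$. ∎

The energy of $\Theta(t)$ is small, but it may rise and fall many times. We now remove these oscillations.

**Lemma 2.4.** Every $\phi\in\Phi$ of level $\ell$ has a chain of length at most $C4^\ell$ and variation at most $\frac32R^2$.

**Proof:** Extend $\Theta$ to $[0,\sigma]$ by linear interpolation. By (2.1) and convexity, $\|\Theta(t)\|_A\le R-2$. Colour the grid as a chessboard, and let $\Pi_j$ keep the components of colour $j \bmod 2$.

We let the two colours overtake each other. Put $\tau_{-1}=\tau_0=0$. Let $\tau_{j+1}$ be the least $t\in[\tau_j,\sigma]$ such that

$$\|\Pi_{j+1}\Theta(t)+\Pi_j\Theta(\tau_j)\|_A=R,$$

or $\sigma$ if there is no such $t$. The left side is at most $R-2$ at $t=\tau_j$. It is $2$-Lipschitz in $t$, because $\theta_t\le1$ and $\|\delta_i\|_A\le2$. Hence $\tau_{j+1}\ge\min(\tau_j+1,\sigma)$, and the first index $J$ with $\tau_J=\sigma$ satisfies $J\le\sigma$. Define

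$$X_j=\Pi_j\Theta(\tau_j)+\Pi_{j-1}\Theta(\tau_{j-1}),\qquad0\le j\le J+1 .$$

Then $X_0=0$ and $X_{J+1}=\phi$. All $X_j$ have norm at most $R$, with equality for $1\le j<J$. Therefore

$$\sum_{j=0}^J|F(X_{j+1})-F(X_j)|\le\tfrac32R^2 . \tag{2.5}$$

The difference

$$X_{j+1}-X_j=\Pi_{j+1}\big(\Theta(\tau_{j+1})-\Theta(\tau_{j-1})\big)$$

is nonnegative. It is supported on at most $\tau_{j+1}-\tau_{j-1}+2$ points, all of one colour. These numbers have sum at most $6\sigma$.

It remains to subdivide the differences. Let $X\le X'$ differ at $k$ points of one colour. At each of them put

$$\alpha_i=F\big(X+(X'_i-X_i)\delta_i\big)-F(X).$$

The points are pairwise nonadjacent, so their contributions to $F$ are independent and add up.

Suppose that $\alpha_i\alpha_j<0$ for two points, with $|\alpha_i|\le|\alpha_j|$. Raise $X_i$ to $X_i'$. At the same time raise $X_j$, not beyond $X'_j$, so that it contributes $-\alpha_i$. This is possible by continuity. The step leaves $F$ unchanged and completes at least one point. We recompute the $\alpha_i$ and repeat.

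When no two $\alpha_i$ have opposite signs, we complete the remaining points one at a time. Thus $X'$ is reached in at most $k$ steps, with variation exactly $|F(X')-F(X)|$.

Apply this to each pair $X_j,X_{j+1}$ and reverse the resulting sequence. By (2.5), it is the required chain. ∎

The next lemma shows that a chain of small variation can replace a feasible line search along $\phi$.

**Lemma 2.5.** Let the chain for $\phi$ have variation at most $V-1$, and let $x\ge0$. Then all $y^t$ are nonnegative and $Q(y^t)$ is nonincreasing. If $D=Q(x)-Q(\mathcal R_\phi x)$, then every real $\xi$ with $x+\xi\phi\ge0$ satisfies

$$-\xi\,\phi^T(Ax-f)\le2|\xi|\sqrt{VD}+D . \tag{2.6}$$

**Proof:** Nonnegativity follows from (2.4). Write $S=S_t$ and $d_t=(y^t-y^{t-1})_S=E_t(\eta_t-y^{t-1}_S)$. By (2.3),

$$\lambda_t=Z_td_t+(Ay^{t-1}-f)_S,\qquad \lambda_t^Td_t=-\lambda_t^TE_ty^{t-1}_S . \tag{2.7}$$

Since $d_t^TZ_td_t=\frac12d_t^TA_{SS}d_t+\gamma_t|d_t|^2$, we obtain

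$$Q(y^{t-1})-Q(y^t)=\gamma_t|d_t|^2+\lambda_t^TE_ty^{t-1}_S . \tag{2.8}$$

Both terms on the right are nonnegative.

Extend $w_t$ and $d_t$ by zero. Then $y^{t-1}=x+\sum_{j<t}d_j$ and $\sum_{j>t}w_j=u_t$. Multiplying the first equation of (2.7) by $w_t^T$ and summing gives

$$\sum_tw_t^T\lambda_t=\phi^T(Ax-f)+\sum_td_t^T\big(Z_t^Tw_t+(Au_t)_{S_t}\big).$$

Because $g_t=\frac12A_{SS}w_t+(Au_t)_S$, the definition of $Z_t$ yields

$$Z_t^Tw_t+(Au_t)_S=\Big(\gamma_t+\frac{\beta_t}{|w_t|^2}\Big)w_t .$$

This vector has length at most $2\gamma_t|w_t|$. Also $\sum_t\gamma_t|w_t|^2\le V$. The Cauchy–Schwarz inequality and (2.8) now give

$$\Big|\sum_tw_t^T\lambda_t-\phi^T(Ax-f)\Big|\le2\sqrt{VD}. \tag{2.9}$$

We distinguish two cases.

(1) $\xi\ge0$. Then (2.6) follows from (2.9), since $w_t^T\lambda_t\ge0$.

(2) $\xi<0$. Then $y^0\ge|\xi|u_0$. If $y^{t-1}\ge|\xi|u_{t-1}$, then

$$y^t_S\ge(I-E_t)y^{t-1}_S\ge|\xi|(u_t)_S,\qquad E_ty^{t-1}_S\ge|\xi|w_t .$$

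Neither $y$ nor $u$ changes outside $S$, so by induction these inequalities hold for all $t$. By (2.8), $|\xi|\sum_tw_t^T\lambda_t\le D$. Together with (2.9), this proves (2.6). ∎

**Theorem 2.1.** Let $A$ be a symmetric five-point matrix satisfying (2.1), and use the chains of Lemma 2.4. For every $f$, every $x^0\ge0$ and every $\omega\in(0,1]$, the iterates of Algorithm 2 satisfy

$$\tfrac12\|x^k-x^*\|_A^2\le q(x^k)\le\Big(1-\frac{c\,\omega}{\kappa L^6}\Big)^kq(x^0).$$

In each outer iteration, each processor solves $O(n)$ LCPs of order at most two. Hence, for $\omega=1$ and $0<\varepsilon\le\frac12$, the accuracy $q(x^k)\le\varepsilon q(x^0)$ is reached in $O(\kappa\,n\log^7n\,\log(1/\varepsilon))$ arithmetic operations in total.

**Proof:** Fix $x\ge0$, and put

$$D_\phi=Q(x)-Q(\mathcal R_\phi x),\qquad\mathcal D=\sum_{\phi\in\Phi}D_\phi .$$

Let $v^+$ and $v^-$ be the positive and negative parts of $x^*-x$. By (2.1) and (2.2),

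$$\|v^\pm\|_0^2\le\|x^*-x\|_0^2\le2\kappa\,q(x).$$

Write $v^\pm=\sum_\phi\xi^\pm_\phi\phi$ as in Lemma 2.2. Since $\xi_\phi^-\phi\le v^-\le x$, Lemma 2.5 applies with $\xi=\xi_\phi^+$ and with $\xi=-\xi_\phi^-$. By Lemma 2.4 we can take $V\le CL^3$. Using (2.2), we get

$$q(x)\le2\sqrt V\sum_\phi(\xi^+_\phi+\xi^-_\phi)\sqrt{D_\phi}+2\mathcal D\le C\sqrt{\kappa L^5q(x)\,\mathcal D}+2\mathcal D .$$

One of the last two terms is at least $q(x)/2$. Therefore

$$\mathcal D\ge\frac{c\,q(x)}{\kappa L^5}. \tag{2.10}$$

Now take $x=x^k$. By Remark 2.1, the local iterations of one class do not affect each other, and their decreases of $Q$ add up. Thus $Q(x^{k,i})=Q(x^k)-\sum_{\phi\in\Phi_i}D_\phi$. Convexity gives

$$q(x^{k+1})\le q(x^k)-\frac\omega m\mathcal D,$$

and the rate follows from (2.10) and $m=4L$.

A class of level $\ell$ has at most $n/4^\ell$ chains, each of length $O(4^\ell)$. So each processor makes $O(n)$ inner steps, and an outer iteration costs $O(nL)$ operations. ∎

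**Remark 2.2.** The matrices $M_t$ and $E_t$ depend only on $A$. They can be tabulated with $O(nL^2)$ operations and square roots. Indeed, a leaf value in Lemma 2.3 costs $O(L)$ operations, the change of $F$ at one point costs $O(1)$, and the equations in Lemma 2.4 are quadratic on each linear piece.

The copies $x^{k,i}$ can be avoided by choosing the hats at random.

**Corollary 2.1.** Under the assumptions of Theorem 2.1, let $x^{k+1}=\mathcal R_{\phi_k}x^k$, where the $\phi_k$ are independent and uniform on $\Phi$. Then

$$\mathbb E\,q(x^k)\le\Big(1-\frac{c}{\kappa nL^5}\Big)^kq(x^0),$$

and each iteration has expected cost $O(L)$.

**Proof:** Divide (2.10), and the total length $O(nL)$ of the chains, by $|\Phi|$. ∎

## 3. POINTWISE RELAXED NONSTATIONARY METHOD

The asynchronous scheme in [13] allows some components to be updated more often than others. Here we use this freedom on purpose. We prescribe the order, allow no delays, and use only the projected SOR step of Cryer [8]. Throughout this section $A=A_0$. Norms and orthogonality refer to $\langle u,v\rangle=u^TAv$.

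**Algorithm 3.** (Nonstationary projected SOR)

1) Choose a list $(i_t,\omega_t)$, $t=1,\dots,T$, and a vector $x\ge0$.

2) For $t=1,\dots,T$, with $i=i_t$, set
$$x_i:=\max\{0,\;x_i-\tfrac14\omega_t(Ax-f)_i\}.$$

3) Go to 2).

One execution of 2) is called a *cycle*. Let $P_i$ be the orthogonal projection onto the span of $\delta_i$. For a linear system the maximum is omitted, and a step multiplies the error by $I-\omega_tP_i$. The parameter $2$ gives the reflection $H_i=I-2P_i$. For $S\subseteq G$, let $V_S$ be the space of vectors supported on $S$.

**Lemma 3.1.** (Solovay–Kitaev theorem, [9]) Let a finite subset of $SU(2)$ be closed under inversion and generate a dense subgroup. Then there is a constant $K$ such that, for $0<\epsilon\le\frac12$, every element of $SU(2)$ is within $\epsilon$ of a product of at most $K\log^4(1/\epsilon)$ members of the set.

By the double cover $SU(2)\to SO(3)$, the same statement holds for $SO(3)$.

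**Lemma 3.2.** Let $S=\{i,j,k\}\subseteq G$ consist of three points, with $j$ adjacent to $i$ and $k$. Extend a rotation of $V_S$ by the identity on $V_S^\perp$. For $0<\epsilon\le\frac12$, this map is within $\epsilon$ of a product of $O(\log^4(1/\epsilon))$ reflections $H_i,H_j,H_k$.

**Proof:** The three reflections fix $V_S^\perp$. The points $i,k$ are not adjacent, so the Gram matrix of $\delta_i,\delta_j,\delta_k$ is always $\operatorname{tridiag}(-1,4,-1)$. Thus there is only one configuration to consider.

The products $H_iH_j$ and $H_jH_k$ are rotations of $V_S$ about different axes. Their angle $\vartheta$ satisfies $\cos\vartheta=2(\frac14)^2-1=-\frac78$. Since $2\cos\vartheta$ is not an algebraic integer, both rotations have infinite order. The closed group that they generate therefore contains all rotations about two different axes, and so it is $SO(3)$. Lemma 3.1 applies. ∎

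**Lemma 3.3.** Let $\phi\in\Phi$ have level $\ell\ge1$, and let $0<\epsilon\le\frac12$. There are points $p,p'\in B_\phi$, a number $b\in(0,R]$, and a product $W$ of $O(4^\ell\log^4(n/\epsilon))$ reflections at points of $B_\phi$, such that

$$\big\|\tfrac R2W\delta_p-\phi-b\,\delta_{p'}\big\|\le\epsilon . \tag{3.1}$$

**Proof:** Take the walk of Lemma 2.3, and put $p_0=p_1$. Since $\|\Theta(t)\|<R$, there is $b_t>0$ such that

$$\psi_t=\Theta(t)+b_t\delta_{p_t}$$

has norm $R$. As $\|\delta_i\|=2$, we have $b_0=R/2$ and $b_t\le R$.

The square $B_\phi$ has at least $3\times3$ points. It therefore contains a triple $S$ as in Lemma 3.2 which includes $p_{t-1}$ and $p_t$. Then $\psi_t-\psi_{t-1}\in V_S$. So the two vectors have the same component in $V_S^\perp$, and their components in $V_S$ have equal norms. Hence a rotation of $V_S$ maps $\psi_{t-1}$ to $\psi_t$.

Approximate each of these $\sigma$ rotations within $\epsilon/(\sigma R)$ by Lemma 3.2, and let $W$ be the composition. All maps are isometries, so the errors at most add up, and $\|W\psi_0-\psi_\sigma\|\le\epsilon$. This is (3.1) with $p=p_0$, $p'=p_\sigma$ and $b=b_\sigma$. ∎

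**Theorem 3.1.** Let $A=A_0$. There is a list $(i_t,\omega_t)$ of length $T=O(n\log^{13}n)$, depending only on $N$ and with $\omega_t\in\{1,2\}$, which has the following property. For any $\Omega\subseteq G$, apply the SOR steps of the list to a linear system with matrix $A_{\Omega\Omega}$, skipping the points outside $\Omega$. Then the energy norm of every error is at least halved.

The conclusion remains true if the value $2$ is replaced by any $\omega\in[2-\frac1{4T},2]$.

**Proof:** We first construct the list. For a hat $\delta_i$ of level $0$, take one step at $i$ with parameter $1$. For any other hat, take $p$ and $W=H_{j_r}\cdots H_{j_1}$ from Lemma 3.3, with $\epsilon$ fixed below. Its steps are

$$(j_r,2),\dots,(j_1,2),\quad(p,1),\quad(j_1,2),\dots,(j_r,2). \tag{3.2}$$

A *pass* consists of these steps for all hats, class after class.

Fix $\Omega$. Errors lie in $V_\Omega$. Let $W^\Omega$ be obtained from $W$ by deleting the reflections at points outside $\Omega$. If $p\notin\Omega$, the steps (3.2) cancel. Otherwise they multiply the error by

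$$W^\Omega(I-P_p)(W^\Omega)^{-1},$$

which removes its component along $W^\Omega\delta_p$. This vector is supported on $B_\phi\cap\Omega$. By Remark 2.1, the vectors from one class are mutually orthogonal. So class $j$ multiplies the error by $I-\mathcal P_j$, where $\mathcal P_j$ is the orthogonal projection onto their span.

Let $e\in V_\Omega$, and put $\Sigma=\sum_j\|\mathcal P_je\|^2$. Let $\Phi_\Omega$ be the set of hats with $B_\phi\subseteq\Omega$. Apply Lemma 2.2 to the positive and negative parts of $e$. The coefficients are nonnegative, so only hats in $\Phi_\Omega$ occur. Thus $e=\sum_{\Phi_\Omega}\xi_\phi\phi$ with $\sum\xi_\phi^2\le C_1L^2\|e\|^2$, for an absolute constant $C_1\ge1$. By the Cauchy–Schwarz inequality,

$$\|e\|^2\le C_1L^2\sum_{\phi\in\Phi_\Omega}\langle e,\phi\rangle^2 . \tag{3.3}$$

The hats of level $0$ contribute $\sum_{i\in\Omega}\langle e,\delta_i\rangle^2\le4\Sigma$. For the other hats in $\Phi_\Omega$ no reflection is deleted, and (3.1) gives

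$$\langle e,\phi\rangle^2\le3R^2\langle e,\tfrac12W\delta_p\rangle^2+3R^2\langle e,\delta_{p'}\rangle^2+3\epsilon^2\|e\|^2 .$$

The vectors $\frac12W\delta_p$ of class $j$ are orthonormal and lie in the range of $\mathcal P_j$. Each point occurs as $p'$ at most once per class. Hence

$$\sum_{\phi\in\Phi_\Omega}\langle e,\phi\rangle^2\le CmR^2\,\Sigma+4n\epsilon^2\|e\|^2 .$$

Choose $\epsilon^2=1/(8C_1nL^2)$. Then (3.3) yields

$$\|e\|^2\le CL^6\,\Sigma . \tag{3.4}$$

Let $e_0=e$ and $e_j=(I-\mathcal P_j)e_{j-1}$. One pass decreases the squared norm by

$$D=\|e_0\|^2-\|e_m\|^2=\sum_j\|\mathcal P_je_{j-1}\|^2 .$$

Since $e=e_{j-1}+\sum_{i<j}\mathcal P_ie_{i-1}$, we have

$$\|\mathcal P_je\|\le\sum_{i\le j}\|\mathcal P_ie_{i-1}\|\le\sqrt{mD}.$$

Thus $\Sigma\le m^2D$, and (3.4) gives $D\ge cL^{-8}\|e\|^2$.

Consequently $O(L^8)$ passes reduce every error to at most a quarter, for every $\Omega$. We take these passes as the list. Since $\log(n/\epsilon)=O(L)$, one pass has

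$$\sum_{\ell<L}\frac n{4^\ell}\,O(4^\ell L^4)=O(nL^5)$$

steps. Hence $T=O(nL^{13})$.

Finally, replacing $2$ by $\omega$ changes each factor by at most $2-\omega$ in norm, and all factors have norm at most $1$. So the product changes by at most $T(2-\omega)\le\frac14$. ∎

**Corollary 3.1.** Let $A=A_0$, and run Algorithm 3 with a list from Theorem 3.1. For every $f$ and every nonnegative initial vector, the iterates converge to $x^*$. If $x^*$ is nondegenerate, that is, $x^*+Ax^*-f>0$, then every cycle from some point on at least halves $\|x-x^*\|_A$.

**Proof:** An unprojected step with $0<\omega_t\le2$ does not increase $Q$. The projected value lies between the old value and the unprojected one. By convexity, the projected step does not increase $Q$ either.

Let $x^k$ be the iterate after $k$ cycles. Each cycle starts with the hats of level $0$, that is, with a projected Gauss–Seidel sweep $\mathcal G$. Thus

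$$Q(x^{k+1})\le Q(\mathcal Gx^k)\le Q(x^k).$$

The sequence is bounded and $\mathcal G$ is continuous. Every accumulation point $\bar x$ therefore satisfies $Q(\mathcal G\bar x)=Q(\bar x)$. Then no coordinate changes in that sweep, so $\bar x=x^*$. By (2.2), the intermediate iterates converge to $x^*$ as well.

Suppose that $x^*$ is nondegenerate, and let $\Omega=\{i:x_i^*>0\}$. Near $x^*$, a step outside $\Omega$ produces the value $0$, while a step in $\Omega$ is unaffected by the projection. So all sufficiently late cycles are those of Theorem 3.1 for $A_{\Omega\Omega}x_\Omega=f_\Omega$. ∎

## 4. COMPARISON ON THE TEST PROBLEM

The experiments of [13] use $A=A_0$. We compare methods on this matrix by operation counts. The next theorem shows that a nonstationary order cannot give Theorem 3.1 unless the parameter also varies. Its second estimate is Kahan's determinant argument (see [21]).

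**Theorem 4.1.** Let $A=A_0$. Suppose that $T$ point SOR steps, in any order and with parameters $\omega_t\in(0,2)$, at least halve the energy norm of every error of the linear system. Put $a=\min_t(2-\omega_t)$ and $b=\max_t(2-\omega_t)$. Then

$$T\ge\frac{a\,n^2}{16\pi^2},\qquad T\ge\frac n{2b},\qquad T\ge\frac{n^{3/2}}{18}\sqrt{\frac ab}.$$

In particular, a single parameter requires $T\ge n^{3/2}/18$.

**Proof:** Start from the error $e^0=v$, where

$$v_i=\sin\frac{\pi i_1}{N+1}\,\sin\frac{\pi i_2}{N+1}.$$

This is an eigenvector of $A$, with $|v|^2=(N+1)^2/4$ and $\|v\|_A^2\le\pi^2/2$. If step $t$ changes its component by $d_t$, then

$$\|e^{t-1}\|_A^2-\|e^t\|_A^2=4\,\frac{2-\omega_t}{\omega_t}\,d_t^2\ge2a\,d_t^2 .$$

Hence $\sum_td_t^2\le\pi^2/(4a)$. Since $v$ is an eigenvector, $\|e^T\|_A\le\frac12\|v\|_A$ implies $v^Te^T\le\frac12|v|^2$. Therefore

$$\frac n8\le v^T(v-e^T)\le\sum_t|d_t|\le\Big(\frac{\pi^2T}{4a}\Big)^{1/2},$$

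which is the first estimate.

We have $T\ge n$, since otherwise some nonzero error is annihilated by all $P_{i_t}$ and stays fixed. This gives the second estimate when $b\ge\frac12$. Let $b<\frac12$. The iteration matrix has determinant $\prod_t(1-\omega_t)$, and its eigenvalues have modulus at most $\frac12$. Thus

$$2^{-n}\ge(1-b)^T\ge4^{-bT},$$

and the second estimate holds again.

Multiplying the two estimates and using $32\pi^2<18^2$ gives the third. ∎

The same bounds hold for projected SOR, because we may choose an LCP whose solution is so large that the projection never acts. Table 1 collects the results.

Table 1: Work needed for a fixed reduction of the error when $A=A_0$

| Method | Problem | Work |
|---|---|---|
| Point SOR, any order, parameters in $(0,3/2]$ | linear system or LCP | $\ge cn^2$ |
| Point SOR, any order, one parameter in $(0,2)$ | linear system or LCP | $\ge n^{3/2}/18$ |
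| Optimal SOR [21] | linear system, asymptotically | $O(n^{3/2})$ |
| SSOR with Chebyshev acceleration [21] | linear system | $O(n^{5/4})$ |
| Algorithm 3, two parameters | linear system (no projection); nondegenerate LCP, asymptotically | $O(n\log^{13}n)$ |
| Algorithm 2 | every LCP, every $x^0\ge0$, error measured by $q$ | $O(n\log^7n)$ |

## 5. CONCLUSION AND REMARKS

For symmetric five-point problems satisfying (2.1) with bounded $\kappa$, nonstationary multisplitting attains the optimal order of work up to logarithmic factors. For point SOR on the Laplacian, passing from one parameter value to two lowers the exponent of $n$ from $3/2$ to $1$, again up to logarithmic factors.

These are complexity results. The constants and logarithmic exponents are large, we have made no numerical experiments, and we do not claim an advantage over multigrid.

Three questions remain open here. The fast rate of Algorithm 3 for the LCP is proved only asymptotically and under nondegeneracy, and we do not know whether projected point steps can attain it globally. The two points in an inner step of Algorithm 2 may be far apart, and it would be useful to restrict them to neighbours. Finally, Lemma 2.2 relies on dimension two, so a three-dimensional version needs another argument.
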